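\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On the Fastest Possible Herding of\\ Conformist Agents with Common Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random actions model one stubborn agent eventually imposes its action on all \(K\) agents, but under equal trust this takes at least of order \(K\) steps. We determine how fast it can be done by any conformist rule. Such a rule may use unlimited memory and private stationary randomness, provided that seeing more of an action never turns an agent away from it. Suppose that all agents observe the same average of the actions, with positive weights \(\matr{\pi}\), and that stubborn agents of total weight \(\varepsilon\) must be able to overturn either consensus. We prove that the optimal expected time is within absolute constant factors of \(1/(\|\matr{\pi}\|_2+\varepsilon)\). For equal weights and one stubborn agent this is of order \(\sqrt K\). The optimal order is attained by a variant of the random actions model in which agents have individual response curves and slowly changing private biases. With equal weights, identical agents who sample two actions per step come within a factor of order \(\log K\) of the optimum. For identical agents the lower bound extends to arbitrary networks, in terms of the rows of the trust matrix and up to a factor of order \(\sqrt{\log K}\).
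\end{abstract}

\section{Introduction}
Most models of opinion dynamics describe conformists: an agent who sees more support for an option becomes more inclined towards it. This is true of DeGroot averaging \cite{degroot}, of the voter model, of majority rules and of threshold models \cite{granovetter}; see \cite{proskurnikov} for a survey of the field. It is also true of the Random Actions (RA) model of Leshem and Scaglione \cite{scaglione}, in which agent \(i\) takes an action \(A_i[n]\sim\mathrm{Bernoulli}(X_i[n])\) and the opinions evolve as
\begin{equation}\label{eq:RA}
\matr{X}[n+1]=(1-\alpha)\matr{X}[n]+\alpha\matr{T}\matr{A}[n].
\end{equation}
Here \(\matr T\) is a stochastic trust matrix and \(\alpha\in(0,1)\).

Whether one stubborn agent can lead such a population was asked for the voter model by Mobilia \cite{mobilia}. For the RA model, Abrahamsson, Danev and Larsson \cite{source} showed that a strongly connected network herds in probability to the action of a stubborn agent, and they also considered a drifting agent. They later obtained almost sure convergence \cite{strong}. These results concern the limit. The approach to it is slow: if \(K\) agents trust each other equally, it takes at least of order \(K\) steps. Is this a defect of the linear rule \eqref{eq:RA}, or is it the price of conformity?

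In distributed computing the same task is known as bit dissemination with passive communication. Agents without memory need of order \(K\) updates each when they move one at a time \cite{role}. They need \(K^{1-o(1)}\) rounds when they move in parallel and see a bounded number of samples \cite{limits}. Polylogarithmic time is achieved by following the trend between consecutive samples \cite{korman}, and by adopting the minority action of a large sample \cite{minority}. Neither of these fast rules is conformist. Lower bounds for agents with unlimited memory are known when observations are corrupted by noise \cite{boczkowski}, and consensus times of monotone rules without memory are studied in \cite{mossel}. We know of no earlier bound that covers all conformist rules with memory and exact observations.

\section{Contributions}
We find the optimal herding time over all conformist rules when every agent weights the actions by the same vector \(\matr\pi\). If the stubborn agents have total weight \(\varepsilon\), the answer is
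\begin{equation}\label{eq:main}
\Theta\!\left(\frac{1}{\|\matr\pi\|_2+\varepsilon}\right),
\end{equation}
with absolute constants (Corollary \ref{cor:main}). Table \ref{table} places this result among its neighbors.

The lower bound (Proposition \ref{prop:lower}) allows any memory, any sample size and a different rule for each agent. It also allows the stubborn agents to drift, or to behave arbitrarily. For identical agents, a version of it holds on every network.

The upper bound (Proposition \ref{prop:upper}) shows that conformists can be much faster than in the RA model, which needs at least \(1/(2\varepsilon)\) steps. Our rule keeps the update \eqref{eq:RA} and changes only how actions are drawn. Each agent holds a private random bias for a long time. The biases do not cancel exactly, and their imbalance carries the population from one extreme to the other. The stubborn agent merely prevents it from stopping at the wrong extreme. Under equal trust, a simple rule for identical agents loses only a logarithmic factor (Proposition \ref{prop:simple}).

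For a single stubborn agent \(\varepsilon\le\|\matr\pi\|_2\), so \eqref{eq:main} does not depend on how little that agent is trusted. Moreover, \(\|\matr\pi\|_2\) is the standard error of the DeGroot consensus when initial opinions have independent errors of unit variance, the quantity behind the wisdom of crowds \cite{golub}. Under common trust, the product of this error and the best time in which one agent can correct the crowd is therefore of order one.

Several ingredients have precedents. Classifying levels by the sign of a mean response is used for memoryless rules in \cite{limits}. Voters with private preferences appear in \cite{masuda}, the square-root imbalance of random biases is the basis of the Imry--Ma argument \cite{imry}, and its effect here resembles fluctuating selection in genetics \cite{kimura}. Our nesting of time scales is a form of Mandelbrot percolation \cite{chayes}.

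\begin{table}
\caption{Expected time for one stubborn agent to overturn the harder of the two consensus states, for \(K\) agents with equal trust.}
\label{table}
\centering
\begin{tabular}{l|c|c}
Rule & Time & See\\ \hline
Conformist, no randomness & \(\infty\) & Sec.~\ref{sec:assumptions}\\
RA model & \(\ge K/2\) & \eqref{eq:RAslow}\\
Two samples and a private bias & \(O(\sqrt K\log K)\) & Prop.~\ref{prop:simple}\\
Best conformist rule & \(\Theta(\sqrt K)\) & Cor.~\ref{cor:main}\\
Shared coin or clock, or contrarian & \(O(1)\) & Sec.~\ref{sec:assumptions}
\end{tabular}
\end{table}

\section{Models and Definitions}
There are \(K\ge2\) agents and a stochastic matrix \(\matr T=(t_{ij})\). At time \(n\) agent \(i\) takes an action \(A_i[n]\in\{0,1\}\) and then observes
\begin{equation}
Y_i[n]=\sum_j t_{ij}A_j[n].
\end{equation}
We speak of \emph{common trust} if all rows of \(\matr T\) equal one vector \(\matr\pi\) with positive entries, and then write \(Y[n]\) for the common observation. \emph{Equal trust} is the case \(\pi_j=1/K\).

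\subsection{Conformist Rules}
A \emph{conformist rule} has the form
\begin{equation}\label{eq:rule}
A_i[n]=\Phi_i\big(\omega_i[n];\,Y_i[n-1],Y_i[n-2],\dots\big),
\end{equation}
where the measurable functions \(\Phi_i\) and the random processes \(\omega_i\) satisfy the following conditions.
\begin{enumerate}
\item \emph{Monotonicity:} \(\Phi_i(\omega;\matr y)\le\Phi_i(\omega;\matr y')\) whenever \(\matr y\le\matr y'\) coordinatewise in \([0,1]^{\mathbb N}\).
\item \emph{Private randomness:} the processes \(\omega_1,\dots,\omega_K\) are independent.
\item \emph{No common clock:} each process \((\omega_i[n])_{n\in\mathbb Z}\) is stationary.
\end{enumerate}
The values of \(\omega_i[n]\) lie in an arbitrary space. They may include all past coin flips of the agent, or a private clock with a uniformly random phase. The agents are \emph{identical} if \(\Phi_i\) and the law of \(\omega_i\) do not depend on \(i\).

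Let \(U_i[n]\) be independent and uniform on \((0,1)\). The RA model is the conformist rule \(A_i[n]=\ind\{U_i[n]\le X_i[n]\}\), where
\begin{equation}\label{eq:belief}
X_i[n]=\sum_{k\ge1}\alpha(1-\alpha)^{k-1}Y_i[n-k].
\end{equation}
Monotone rules based on anonymous samples with replacement are included too. Indeed, the action of a neighbor drawn from row \(i\) of \(\matr T\) has the same law as \(\ind\{U\le Y_i[n]\}\) for a fresh uniform variable \(U\).

\subsection{Stubborn Agents and the Herding Time}
Let \(\mathcal S\) be a non-empty proper subset of the agents, and let \(z\in\{0,1\}\). Up to time \(0\) everybody plays \(1-z\). From time \(1\) on, the \emph{stubborn} agents in \(\mathcal S\) play \(z\), while the \emph{ordinary} agents follow \eqref{eq:rule}. The \emph{herding time} \(\tau_z\) is the first time from which all agents play \(z\) forever. We put
\begin{equation}
\tau^*=\inf\ \max_{z\in\{0,1\}}\E[\tau_z],
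\end{equation}
where the infimum is over all conformist rules. A rule may depend on \(\matr T\) and \(\mathcal S\), but not on \(z\). The maximum matters, since a rule that always plays \(1\) is fast for \(z=1\).

The two relevant parameters are
\begin{equation}
\sigma=\max_{i\notin\mathcal S}\Big(\sum_j t_{ij}^2\Big)^{1/2},\qquad
\varepsilon=\max_{i\notin\mathcal S}\sum_{j\in\mathcal S}t_{ij}.
\end{equation}
Under common trust \(\sigma=\|\matr\pi\|_2\). For convenience, stubborn agents are also assigned a rule, which they ignore.

In the RA model with common trust and \(z=1\), \eqref{eq:belief} gives \(\E Y[n]\le\varepsilon+\max_{k<n}\E Y[k]\). Hence \(\Prob(\tau_1\le n)\le\E Y[n]\le n\varepsilon\), and
\begin{equation}\label{eq:RAslow}
\E[\tau_1]\ge\int_0^{1/\varepsilon}(1-t\varepsilon)\,\mathrm dt=\frac1{2\varepsilon}.
\end{equation}

\subsection{The RA Model with Moods}\label{sec:moods}
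A \emph{mood of period \(W\)} is a process \(m[n]\in\{-1,1\}\) that is redrawn as an independent fair sign every \(W\) steps. Its phase, the time of the redraws modulo \(W\), is uniformly distributed, so the process is stationary. Moods of different agents are independent of each other and of the variables \(U_i[n]\).

Assume common trust and let \(X[n]\) be as in \eqref{eq:belief}. Give agent \(i\) a mood \(m_i\) and a non-decreasing \emph{response curve} \(f_i\colon\mathbb R\to[0,1]\), and set
\begin{equation}
p_i(x,m)=f_i(x)+m f_i(x)\big(1-f_i(x)\big).
\end{equation}
The \emph{RA model with moods} is the rule
\begin{equation}\label{eq:moodrule}
A_i[n]=\ind\{U_i[n]\le p_i(X[n],m_i[n])\},
\end{equation}
except that a unanimous action is repeated: \(A_i[n]=Y[n-1]\) if \(Y[n-1]\in\{0,1\}\). Both \(f^2\) and \(2f-f^2\) increase on \([0,1]\), so this rule is conformist.

\section{Results}
We begin with the speed limit.

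\begin{proposition}\label{prop:lower}
Consider a conformist rule, and assume that the trust is common or that the agents are identical. Let \(R\) be the number of distinct rows of \(\matr T\), and let \(0<\eta\le1/2\). There is a \(z\in\{0,1\}\) such that, starting from the consensus \(1-z\), the probability that some ordinary agent observes the action \(z\) with weight at least \(1/2+\eta\) by time \(n\) is at most
\begin{equation*}
\frac n\eta\Big(\sigma\sqrt{8\ln(4R)}+\varepsilon\Big).
\end{equation*}
This holds for all \(n\), whatever the agents in \(\mathcal S\) do from time \(1\) on.
\end{proposition}

For example, on any network where each ordinary agent trusts \(d\) agents equally, identical conformists need at least of order \(\sqrt{d/\log K}\) steps to follow one stubborn agent.

The proof compares the true history with a constant one. Each constant level \(c\) resists motion in one of the two directions, and a level that resists can only be passed with the help of noise or of \(\mathcal S\). The noise is controlled by the next lemma. All lemmas are proved in the appendix.

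\begin{lemma}\label{lem:empirical}
Let \(h_1,\dots,h_K\) be independent random non-decreasing functions from a finite set \(\mathcal Y\subset\mathbb R\) to \(\{0,1\}\). For \(\matr t\in\mathbb R^K\) put
\[
\Delta=\max_{c\in\mathcal Y}\Big|\sum_j t_j\big(h_j(c)-\E h_j(c)\big)\Big|.
\]
Then \(\E e^{\theta\Delta}\le4\exp(2\theta^2\|\matr t\|_2^2)\) for all \(\theta>0\).
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For an ordinary agent \(i\) and \(c\in[0,1]\), define
\begin{equation}
H_{i,n}(c)=\sum_{j=1}^K t_{ij}\Phi_j(\omega_j[n];c,c,\dots).
\end{equation}
The mean \(g(c)=\E H_{i,n}(c)\) is non-decreasing in \(c\). It does not depend on \(n\), by stationarity, nor on \(i\), by either of the two hypotheses.

Let \(\mathcal Y\) be the finite set of possible observations, and let \(\Delta_n\) be the maximum of \(|H_{i,n}(c)-g(c)|\) over \(i\notin\mathcal S\) and \(c\in\mathcal Y\). Lemma \ref{lem:empirical} and Jensen's inequality give \(\theta\E\Delta_n\le\ln(4R)+2\theta^2\sigma^2\). Optimizing over \(\theta\),
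\begin{equation}\label{eq:Delta}
\E\Delta_n\le\sigma\sqrt{8\ln(4R)}.
\end{equation}

Let \(B=\{c\in[0,1]\colon g(c)\le c\}\), and write \(|\cdot|\) for Lebesgue measure. Start from the consensus \(0\), and let \(M_n\) be the largest observation made by an ordinary agent up to time \(n\), so that \(M_0=0\). Every history used at time \(n\) is bounded by the constant \(M_{n-1}\). By monotonicity,
\begin{equation}
Y_i[n]\le H_{i,n}(M_{n-1})+\varepsilon\le g(M_{n-1})+\Delta_n+\varepsilon.
\end{equation}
Consequently every \(c\in B\cap(M_{n-1},M_n]\) satisfies
\[
g(M_{n-1})\le g(c)\le c\le g(M_{n-1})+\Delta_n+\varepsilon.
\]
These levels lie in an interval of length \(\Delta_n+\varepsilon\). Summing over time,
\begin{equation}\label{eq:up}
\big|B\cap[0,M_n]\big|\le\sum_{k=1}^n(\Delta_k+\varepsilon).
\end{equation}

Now start from the consensus \(1\), and let \(M'_n\) be the smallest such observation up to time \(n\). In the same way, every \(c\in[M'_n,M'_{n-1})\setminus B\) satisfies
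\[
g(M'_{n-1})\ge g(c)>c\ge g(M'_{n-1})-\Delta_n-\varepsilon,
\]
and therefore
\begin{equation}\label{eq:down}
\big|[M'_n,1]\setminus B\big|\le\sum_{k=1}^n(\Delta_k+\varepsilon).
\end{equation}

Put \(I=[1/2-\eta,1/2+\eta]\). If \(|I\cap B|\ge\eta\), take \(z=1\). Then \(M_n\ge1/2+\eta\) forces the sum in \eqref{eq:up} to be at least \(\eta\), and the claim follows from \eqref{eq:Delta} and Markov's inequality. Otherwise \(|I\setminus B|\ge\eta\), and we take \(z=0\) and use \eqref{eq:down}.
\end{proof}

The second proposition shows that under common trust the speed limit is attained.

\begin{proposition}\label{prop:upper}
There is an absolute constant \(C\) with the following property. For every common trust vector \(\matr\pi\) there is a conformist rule, depending only on \(\matr\pi\), such that
\[
\E[\tau_z]\le C/\|\matr\pi\|_2
\]
for both values of \(z\) and every choice of \(\mathcal S\).
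\end{proposition}

The rule is an RA model with moods. Near a consensus few agents are undecided, so their moods must be relied on for short times only. We therefore split the agents into groups that take turns in being undecided. Groups used near the extremes are small and change mood quickly, while the group used in the middle is large and changes mood slowly.

We need three lemmas. Call a group \(G\) of agents \emph{favorable} at time \(n\) if
\begin{equation}
\sum_{i\in G}\pi_im_i[n]\ge\frac14\Big(\sum_{i\in G}\pi_i^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:mood}
There is an absolute constant \(p_0>0\) such that, if all moods in \(G\) have period \(W\), then \(G\) is favorable throughout any given \(W\) consecutive steps with probability at least \(p_0\). This holds conditionally on any values of the phases.
\end{lemma}

\begin{lemma}\label{lem:cross}
Let \(\Psi_1,\dots,\Psi_s\) be independent random non-decreasing maps of \(\mathbb R\). Let \(\mu,v,a>0\) and \(x_0<x_1\), with \(u=(x_1-x_0)/s\le\mu\). Suppose that
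\begin{equation}\label{eq:subg}
\E e^{-\theta(\Psi_n(x)-x)}\le e^{-2\theta\mu+\theta^2v/2}
\end{equation}
for all \(n\), all \(\theta>0\) and all \(x\in[x_0-a,x_1]\). Then \(\Psi_s\circ\dots\circ\Psi_1(x_0)\ge x_1-a\), except with probability at most
\[
\Big(1+\frac{2v}{\mu^2}\Big)\Big(1+\frac v{\mu u}\Big)e^{-\mu a/v}.
\]
\end{lemma}

\begin{lemma}\label{lem:groups}
Let \(r\ge6\), \(\sigma=\|\matr\pi\|_2\) and \(\max_i\pi_i<\sigma/r\). The agents can be partitioned into groups \(G_j\), \(-J_-\le j\le J_+\), with \(J_\pm\ge1\), so that the following holds for \(w_j=\sum_{i\in G_j}\pi_i\) and \(\sigma_j^2=\sum_{i\in G_j}\pi_i^2\):
\begin{enumerate}
\item[(i)] the first and the last group have one member each;
\item[(ii)] \(\frac12\sigma r^{-|j|}\le\sigma_j\le\sigma r^{1-|j|}\);
\item[(iii)] \(\sigma_j\le w_j\le2\sigma_j^2/\sigma^2\), and \(w_0\ge1/2\);
\item[(iv)] \(w_j/\sigma_j\ge\frac12r^{d_j-1}\), where \(d_j=\min\{j+J_-,J_+-j\}\).
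\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Put \(h=\lceil2/p_0\rceil\) and \(r=12h\). Below, \(C_1,C_2,\kappa>0\) are absolute constants that do not depend on \(\alpha\), which is fixed last. We first assume that \(\max_i\pi_i<\sigma/r\), and take the groups of Lemma \ref{lem:groups}.

\emph{The response curves.} All members of \(G_j\) get the same curve, denoted by \(f_j\). We describe the vector \((f_j)_j\) as a path. It starts with the first coordinate at \(1/4\) and the others at \(0\). For each \(j\) in increasing order, we make two moves:
\begin{itemize}
\item raise \(f_j\) from \(1/4\) to \(3/4\);
\item if \(j<J_+\), raise \(f_j\) from \(3/4\) to \(1\) and, at the same rate, \(f_{j+1}\) from \(0\) to \(1/4\).
\end{itemize}
Parametrize the path by \(x=\sum_jw_jf_j\), and keep the curves constant to the left and right of it. The first move for \(j\) covers the interval \(|x-c_j|\le w_j/4\), where
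\[
c_j=\sum_{k<j}w_k+\frac{w_j}2.
\]
For all \(x\le c_{J_+}\) we have
\begin{equation}\label{eq:curves}
\sum_jw_jf_j(x)\ge x,\qquad\sum_jf_j(x)\big(1-f_j(x)\big)\ge\frac3{16}.
\end{equation}
Exchanging the two actions, negating the moods and reversing the order of the groups gives a rule of the same form. It therefore suffices to treat \(z=1\).

\emph{A comparison.} Define the non-decreasing random maps
\begin{align*}
F_n(x)&=\sum_{i=1}^K\pi_i\ind\{U_i[n]\le p_i(x,m_i[n])\},\\
\Psi_n(x)&=(1-\alpha)x+\alpha F_n(x).
\end{align*}
The stubborn agents keep \(Y[n]>0\) for \(n\ge1\). Hence, for \(n\ge2\),
\begin{equation}\label{eq:compare}
Y[n]\ge F_n(X[n]),\qquad X[n+1]\ge\Psi_n(X[n]).
\end{equation}
Once \(Y[n]=1\), all agents play \(1\) forever.

Given the moods, the maps \(\Psi_n\) are independent. By \eqref{eq:curves}, for \(x\le c_{J_+}\) the conditional mean of \(\Psi_n(x)-x\) is at least
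\begin{equation}\label{eq:drift}
\alpha\sum_jf_j(x)\big(1-f_j(x)\big)\sum_{i\in G_j}\pi_im_i[n].
\end{equation}

\emph{The stages.} We move from \(0\) to the neighborhood of \(c_{J_+}\) by repeated use of Lemma \ref{lem:cross}. Each application is called a stage, and there are three kinds.
\begin{itemize}
\item The initial stage has \(x_0=0\) and \(x_1=c_{-J_-}\), and uses the group \(G_{-J_-}\).
\item Stage \(j\), for \(-J_-\le j<J_+\), has \(x_0=c_j-w_j/8\) and \(x_1=c_{j+1}\), and uses \(G_j\) and \(G_{j+1}\).
\item A holding stage comes between stages \(-1\) and \(0\). It has \(x_0=c_0-w_0/8\) and \(x_1=c_0\), and uses \(G_0\).
\end{itemize}
With \(j\) ranging over the groups that a stage uses, put
\[
\mu=\frac\alpha{64}\min_j\sigma_j,\quad v=\alpha^2\sum_j\sigma_j^2,\quad a=\frac18\min_jw_j.
\]
On \([x_0-a,x_1]\), every other group has \(f_j\in\{0,1\}\) and contributes neither to \eqref{eq:drift} nor to the randomness of \(F_n\). If the groups in use are favorable, \eqref{eq:drift} is at least \(2\mu\) by \eqref{eq:curves}, and Hoeffding's lemma gives \eqref{eq:subg}. Also, \(x_1-a\) is at least the starting point of the next stage, so the stages can be chained.

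For all stages but the holding stage, take the length \(s=\lceil(x_1-x_0)/\mu\rceil\). Since \(x_1-x_0\ge\mu\), we have \(\mu/2\le u\le\mu\). The distance \(x_1-x_0\) is at most the total weight of the groups in use. By (ii) and (iii), if the stage uses \(G_k\) or \(G_{-k}\), then
\begin{equation}\label{eq:length}
s\le\frac{C_1r^{-k}}{\alpha\sigma},
\end{equation}
where we may assume \(C_1\ge2r\).

\emph{The periods.} Let \(J=\max\{J_-,J_+\}\) and
\[
W_k=r^{J-k}\Big\lceil\frac{3C_1r^{-J}}{\alpha\sigma}\Big\rceil,\qquad0\le k\le J.
\]
The moods in \(G_k\) and \(G_{-k}\) have period \(6W_k\). Property (iii) gives \(\sigma_j\ge\sigma^2/2\), so (ii) gives \(r^{-J}/\sigma\ge1/(2r)\). The number being rounded is thus at least \(1\), and
\begin{equation}\label{eq:W}
\frac{3C_1r^{-k}}{\alpha\sigma}\le W_k\le\frac{6C_1r^{-k}}{\alpha\sigma}.
\end{equation}

\emph{Finding favorable times.} From now on we condition on the phases. We claim that for every integer \(t\), with probability at least \(1/2\), there is a time \(t_-\in[t,t+W_0)\) such that
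\begin{equation}\label{eq:launch}
G_{-k}\text{ is favorable throughout }[t_--W_k,\,t_-+W_k]
\end{equation}
for all \(1\le k\le J_-\).

For integers \(l\), call the intervals \(t+[12lW_k,(12l+1)W_k)\) cells of level \(k\). Each contains \(h\) cells of level \(k+1\). A cell of level \(k\ge1\) is \emph{open} if \(G_{-k}\) is favorable on the concentric interval of three times its length. By Lemma \ref{lem:mood} this has probability at least \(p_0\). Different cells are open independently, because different levels involve different agents, and the enlarged intervals of one level are more than a period apart.

Let \(q_k\) be the least probability that a cell of level \(k\) contains a nested sequence of open cells of levels \(k+1,\dots,J_-\). Then \(q_{J_-}=1\), and \(q_{k+1}\ge1/2\) implies
\[
q_k\ge1-(1-p_0/2)^h\ge1/2.
\]
So \(q_0\ge1/2\), and any time in the innermost cell satisfies \eqref{eq:launch}. This proves the claim.

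In the same way, with probability at least \(1/2\) there is a time \(t_+\in[t+4W_0,t+5W_0)\) with the corresponding property for \(G_1,\dots,G_{J_+}\). With probability at least \(p_0\), the group \(G_0\) is favorable throughout \([t,t+6W_0)\). These three events are independent. We condition on moods for which all three occur.

\emph{The schedule.} Run the stages that precede the holding stage back to back, starting at \(t_-\). Run those that follow it back to back, ending at \(t_+\). Summing \eqref{eq:length} and using \eqref{eq:W}, we see that for \(k\ge1\) the stages that use \(G_{-k}\) end by \(t_-+W_k\), and those that use \(G_k\) begin no earlier than \(t_+-W_k\). So every group is favorable while it is in use.

The holding stage fills the gap, whose length lies between \(W_0\) and \(5W_0\). Since \(1/2\le w_0\le1\), it has
\[
\frac{\alpha\sigma}{480C_1}\le u\le\frac{\alpha\sigma}{24C_1}\le\mu.
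\]

By (ii), the norms of adjacent groups differ by a bounded factor. Thus \(v/\mu^2\) and \(v/(\mu u)\) are bounded by absolute constants in every stage. By (iv) and Lemma \ref{lem:cross}, a stage fails with probability at most \(C_2\exp(-\kappa r^d/\alpha)\), where \(d\) is the least \(d_j\) among the groups it uses. Each value of \(d\) occurs for at most six stages. We fix \(\alpha\) as an absolute constant so small that
\[
6C_2\sum_{d\ge0}\exp(-\kappa r^d/\alpha)\le\frac12.
\]

If no stage fails, then \(X[t_-]\ge0\) and \eqref{eq:compare} give \(X[t_+]\ge x^*\), where \(x^*=c_{J_+}-w_{J_+}/8\). At \(x^*\) all curves but the last equal \(1\). The last belongs to a single agent, is at least \(1/4\), and that agent has mood \(+1\) at time \(t_+\). Hence \(F_{t_+}(x^*)=1\) with probability at least \(1/4\), in which case \(\tau_1\le t_+\).

\emph{Repetition.} We have found an event of probability at least \(p_0/32\) that implies \(\tau_1\le t+5W_0\), provided that \(t\ge2\). It depends only on the moods and the variables \(U_i[n]\) at times in \([t-W_0,t+6W_0)\). For \(t=13W_0,26W_0,\dots\) these events are independent. By \eqref{eq:W}, \(\E[\tau_1]=O(W_0)=O(1/\sigma)\).

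\emph{One dominant agent.} It remains to treat the case where some agent has weight \(w\ge\sigma/r\). Only this agent gets a mood, and the others have \(m_i\equiv0\). The path of curves raises this agent from \(1/4\) to \(1/2\), then all the others from \(0\) to \(1\), and then this agent from \(1/2\) to \(3/4\). It is parametrized as before, and it is again symmetric in the two actions.

We use a single stage, with \(x_0=0\), \(x_1=1-w/4\), \(\mu=\alpha w/64\), \(v=\alpha^2\sigma^2\), \(a=w/8\) and \(s=\lceil x_1/\mu\rceil\). The mood has period \(s+1\). With probability at least \(1/4\) it equals \(+1\) on \(s+1\) given consecutive steps, and then \eqref{eq:subg} holds. For a small absolute \(\alpha\), Lemma \ref{lem:cross} shows that the stage succeeds with probability at least \(1/2\). At the next step all agents play \(1\) with probability at least \(1/2\). Repeating this every \(2(s+1)\) steps gives \(\E[\tau_1]=O(s)=O(1/\sigma)\).
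\end{proof}

The proof uses nothing about the actions before time \(1\), so the bound holds from any past. The constant \(C\) that it produces is very large, and we have not tried to reduce it. Combining the two propositions gives the main result.

\begin{corollary}\label{cor:main}
For every common trust vector \(\matr\pi\) and every set of stubborn agents, of total weight \(\varepsilon\),
\[
\frac1{14(\|\matr\pi\|_2+\varepsilon)}\le\tau^*\le\frac{2C}{\|\matr\pi\|_2+\varepsilon}.
\]
In particular, \(\tau^*=\Theta(\min\{\sqrt K,K/|\mathcal S|\})\) under equal trust.
\end{corollary}

\begin{proof}
Proposition \ref{prop:lower} with \(R=1\) and \(\eta=1/2\) gives \(\Prob(\tau_z\le n)\le7n(\sigma+\varepsilon)\) for one value of \(z\). The lower bound follows as in \eqref{eq:RAslow}. For the upper bound, merge the stubborn agents into one agent of weight \(\varepsilon\). The new trust vector has norm at least \(\max\{\sigma,\varepsilon\}\), and we apply Proposition \ref{prop:upper} to it.
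\end{proof}

The rule of Proposition \ref{prop:upper} gives the agents different roles and uses the exact value of \(Y[n]\). Under equal trust, both features can be dropped at a logarithmic cost.

\begin{proposition}\label{prop:simple}
Assume equal trust. At each step, let every ordinary agent sample two actions of the previous step, with replacement. It plays the larger one if its mood is \(+1\) and the smaller one otherwise. For a suitable common period of the moods, \(\E[\tau_z]=O(\sqrt K\log K)\) for both values of \(z\) and every \(\mathcal S\).
\end{proposition}

\begin{proof}
By symmetry we take \(z=1\). Let \(\delta=1/(4\sqrt K)\) and \(s=\lceil70\delta^{-1}\ln(48K)\rceil\), and let the period be \(2s\). Condition on moods for which the whole population is favorable during \(2s\) consecutive steps.

Suppose that \(N=Ky\) agents play \(1\), and let \(N'\) be their number one step later. An ordinary agent plays \(1\) with probability \(y+m_iy(1-y)\). A stubborn agent exceeds this value by at least \((1-y)^2\). Hence
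\begin{equation}\label{eq:WF}
D:=\E N'-N\ge\delta N(1-y)+(1-y)^2.
\end{equation}
The variance of \(N'\) is at most \(N+D\).

Suppose first that \(N\le K/2\), so that \(D\ge\delta N/2+1/4\). Put \(b=8/\delta\) and \(q=N+b+D\). Then \((N+D)/b\le D/2\) and \(q\le35D/\delta\). The identity
\[
\frac1x=\frac1q-\frac{x-q}{q^2}+\frac{(x-q)^2}{q^2x},
\]
applied to \(x=N'+b\ge b\), yields
\[
\E\frac{N+b}{N'+b}\le1-\frac Dq+\frac{N+D}{qb}\le1-\frac\delta{70}.
\]
So from any state, the count stays at most \(K/2\) for \(s\) steps with probability at most \((K+1)e^{-\delta s/70}\le1/24\).

Next, by \eqref{eq:WF}, the mean of \(K-N'\) is at most \((1-\delta y)(K-N)\). Thus \(K-N\) is a non-negative supermartingale. Started below \(K/2\), it reaches \(3K/4\) with probability at most \(2/3\). It stays in \((0,3K/4)\) for \(s\) steps with probability at most \(Ke^{-\delta s/4}\le1/24\).

The absorbing state \(N=K\) is therefore reached within the \(2s\) steps with probability at least \(1/4\). Divide time into windows of length \(2s\). By Lemma \ref{lem:mood}, given the phases, the even-numbered windows are favorable independently, each with probability at least \(p_0\). Hence \(\E[\tau_1]=O(s)\).
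\end{proof}

\section{The role of the assumptions}\label{sec:assumptions}
Let one agent be stubborn and let \(K\ge3\). In the first four examples the trust is equal.

\emph{Without randomness} no conformist rule works. Suppose that no ordinary agent plays \(1\) after the constant history \(1/K\). Then \(Y[n]\le1/K\) forever when \(z=1\). If some ordinary agent does, then \(Y[n]\ge1/K\) forever when \(z=0\).

\emph{Without monotonicity} the agents can repeat a unanimous action and otherwise join the minority. Then \(\tau_z=2\).

\emph{With a shared coin} they can repeat a unanimous action and otherwise all play the coin. Then \(\E[\tau_z]=O(1)\).

\emph{With a common clock} they can play \(\ind\{Y[n-1]>0\}\) at even times and \(\ind\{Y[n-1]=1\}\) at odd times. Then \(\tau_z\le3\).

Finally, Proposition \ref{prop:lower} fails if \emph{both the rows and the rules differ}. Split the ordinary agents into two halves. Each half spreads its trust evenly over the other half and the stubborn agent. Let one half play \(\ind\{Y_i[n-1]>0\}\) and the other \(\ind\{Y_i[n-1]=1\}\). Then \(\tau_z\le3\), although \(\sigma=O(K^{-1/2})\).

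\section{Possible extensions, open problems and conclusions}
Under common trust, the time that conformists need to follow their stubborn agents is now known up to a constant factor. With equal trust and one stubborn agent, random actions are what makes the task possible at all. The RA model uses them in a way that takes at least of order \(K\) steps. Their best use takes of order \(\sqrt K\) steps, and no amount of memory improves on that.

For general networks we have only a lower bound, and only for identical agents. The following questions remain open.
\begin{itemize}
\item What is the optimal time for identical conformists on a fixed sparse network?
\item Under equal trust, can a conformist rule achieve \(o(K)\) if its private randomness is drawn afresh at each step and then forgotten, as in the RA model?
\item Is the logarithm in Proposition \ref{prop:simple} necessary when the number of samples per step is bounded?
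\item With equal trust and one stubborn agent, does \(\tau^*/\sqrt K\) converge?
\end{itemize}

\appendix
\begin{proof}[Proof of Lemma \ref{lem:empirical}]
This is a standard symmetrization argument \cite{ledoux}. Let \(\xi_j\) be independent fair signs. Introducing an independent copy of the \(h_j\) and using convexity,
\[
\E e^{\theta\Delta}\le\E\exp\Big(2\theta\max_c\Big|\sum_jt_j\xi_jh_j(c)\Big|\Big).
\]
Condition on the \(h_j\). The sets \(\{j\colon h_j(c)=1\}\) increase with \(c\), so after reordering the indices, each inner sum is a partial sum \(S_k=\sum_{j\le k}t_j\xi_j\). L\'evy's inequality states that \(\Prob(\max_k|S_k|>x)\le2\Prob(|S_K|>x)\). The right-hand side is therefore at most \(2\E e^{2\theta|S_K|}\le4\exp(2\theta^2\|\matr t\|_2^2)\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mood}]
Normalize so that \(\sum_{i\in G}\pi_i^2=1\). After the first of the \(W\) steps, each mood is redrawn at most once. Order the agents by the time of the redraw, with those who have none last. At every step the weighted sum of the moods is then one of
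\[
S_k=\sum_{i\le k}\pi_i\xi'_i+\sum_{i>k}\pi_i\xi_i,\qquad0\le k\le|G|,
\]
where all \(\xi_i\) and \(\xi'_i\) are independent fair signs. We have \(\E S_k^2=1\) and \(\E S_k^4\le3\). The Paley--Zygmund inequality and symmetry give \(\Prob(S_k\ge1/2)\ge3/32\).

Classify the indices \(k\) by the value of \(\lfloor2^{10}\sum_{i\le k}\pi_i^2\rfloor\). There are at most \(1025\) classes, each an interval. In a class with least element \(k_0\), the differences \(S_k-S_{k_0}\) are partial sums of independent centered variables with total variance at most \(2^{-9}\). By Kolmogorov's inequality, one of them exceeds \(1/4\) in absolute value with probability at most \(1/32\). So \(S_k\ge1/4\) throughout the class with probability at least \(1/16\).

These events are increasing in the signs. By Harris' inequality \cite{harris}, increasing events of independent variables are positively correlated. We may thus take \(p_0=16^{-1025}\).
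\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let \(\beta_n=x_0+un\), \(\zeta_0=x_0\) and \(\zeta_n=\min\{\beta_n,\Psi_n(\zeta_{n-1})\}\). By monotonicity \(\zeta_s\le\Psi_s\circ\dots\circ\Psi_1(x_0)\). The lag \(L_n=\beta_n-\zeta_n\) satisfies
\[
L_n=\max\big\{0,\ L_{n-1}+u-(\Psi_n(\zeta_{n-1})-\zeta_{n-1})\big\}.
\]
Let \(E_n\) be the event that \(\zeta_k\ge x_0-a\) for all \(k<n\). Put \(\theta=\mu/v\) and \(e_n=\E[e^{\theta L_n}\ind_{E_n}]\). Then \(e_0=1\), and \eqref{eq:subg} together with \(u\le\mu\) gives \(e_n\le1+e^{-\theta\mu/2}e_{n-1}\). Therefore
\[
e_n\le\frac1{1-e^{-\theta\mu/2}}\le1+\frac{2v}{\mu^2}.
\]

If \(\zeta_s<x_1-a\), then either \(E_s\cap\{L_s>a\}\) occurs, or \(E_n\cap\{L_n>a+un\}\) occurs for some \(1\le n<s\). By Markov's inequality the total probability is at most
\[
\Big(1+\frac{2v}{\mu^2}\Big)e^{-\theta a}\Big(1+\sum_{n\ge1}e^{-\theta un}\Big).
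\]
The last sum is at most \(1/(\theta u)=v/(\mu u)\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:groups}]
Order the agents so that \(\pi_1\ge\pi_2\ge\cdots\), and call agent \(i\) heavy if \(\pi_i\ge\sigma^2/2\). The other agents contribute at most \(\sigma^2/2\) to \(\sum_i\pi_i^2\), so the heavy ones contribute at least \(\sigma^2/2\). Since \(\pi_1<\sigma/r\), agents \(1\) and \(2\) are both heavy.

Let \(J_+\) be the least \(k\) with \(\pi_1\ge\sigma r^{-k}\), and let \(J_-\) be the least \(k\) with \(\pi_2\ge\sigma r^{-k}\). Then \(2\le J_+\le J_-\). Put \(G_{J_+}=\{1\}\) and \(G_{-J_-}=\{2\}\).

For each remaining \(j\ne0\), add unused heavy agents to \(G_j\) until \(\sigma_j\ge\sigma r^{-|j|}\). Each of them has weight at most \(\pi_2<\sigma r^{1-J_-}\le\sigma r^{-|j|}\), so \(\sigma_j^2\le2\sigma^2r^{-2|j|}\). The supply of heavy agents is never exhausted, because
\[
\sum_{j\ne0}\sigma_j^2\le\frac{2\sigma^2}{r^2}+\frac{4\sigma^2}{r^2-1}\le\frac{\sigma^2}4.
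\]
All other agents form \(G_0\), so that \(\sigma_0^2\ge3\sigma^2/4\). This gives (i) and (ii).

The inequality \(\sigma_j\le w_j\) is trivial. A heavy agent has \(\pi_i\le2\pi_i^2/\sigma^2\), which gives \(w_j\le2\sigma_j^2/\sigma^2\) for \(j\ne0\), and hence \(w_0\ge1/2\). Also \(w_0\le1\le2\sigma_0^2/\sigma^2\). This proves (iii).

Property (iv) is trivial for the two outermost groups. For the others \(\sigma_j^2\le w_j\pi_2\), and so
\[
\frac{w_j}{\sigma_j}\ge\frac{\sigma_j}{\pi_2}\ge\frac12r^{J_--|j|-1}\ge\frac12r^{d_j-1}.\qedhere
\]
\end{proof}

\end{document}
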